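# Rigidity of nonexpansive mappings and common solutions of equilibrium and fixed point problems in typical separable uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a residual set of equivalent norms on any separable uniformly convex Banach space, the following is proved on every closed convex set not contained in a plane. A nonexpansive self-mapping with three non-collinear fixed points is the identity. A nonexpansive self-mapping that is not the identity and has at least two fixed points is semicompact, so its Mann iterates converge strongly. For the same norms, which fail the Opial condition in infinite dimensions, an algorithm is given for finitely many generalized equilibrium problems with inverse-strongly monotone operators together with countably many nonexpansive fixed point problems. It uses finitely many evaluations per step and converges strongly to a common solution whenever one exists.

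**Mathematical subject classification:** 47H09, 47H10, 47J25, 46B20.

**Key words:** nonexpansive mapping, fixed point set, generalized equilibrium problem, variational inequality, generic norm.

## 1 Introduction and preliminaries

Let $E$ be a real Banach space with dual $E^*$, and write $\langle x,\varphi\rangle=\varphi(x)$. Unless stated otherwise, $E$ is uniformly convex and uniformly smooth. The normalized duality mapping $J:E\to E^*$ is then a homogeneous, norm continuous bijection. By $C$ we denote a nonempty closed convex subset of $E$, and by $P_C$ the metric projection onto it. Lines and planes are affine, and $L(a,b)$ is the line through two distinct points $a,b$.

We use the following notions.

(1) $S:C\to C$ is nonexpansive if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C$. Its fixed point set is $\mathrm{Fix}(S)$.

(2) $S$ is semicompact if every bounded sequence $\{x_n\}\subset C$ with $\|x_n-Sx_n\|\to0$ has a strongly convergent subsequence.

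(3) $A:C\to E^*$ is $\delta$-inverse-strongly monotone, where $\delta>0$, if
$$\langle x-y,Ax-Ay\rangle\ge\delta\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

(4) $E$ satisfies the Opial condition if $\liminf\|x_n\|<\liminf\|x_n+y\|$ whenever $x_n\rightharpoonup0$ and $y\ne0$.

For such a mapping $A$ and a bifunction $F:C\times C\to\mathbb R$, the generalized equilibrium problem asks for a point of
$$EP(F,A)=\{x\in C: F(x,y)+\langle y-x,Ax\rangle\ge0,\ \forall y\in C\}.$$
When $F\equiv0$, this is the solution set $VI(C,A)$ of a variational inequality. The usual hypotheses on $F$, for all $x,y,z\in C$, are:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

In 2010, Qin, Cho and Kang [20] proved the following theorem.

**Theorem QCK.** *Let $E$ be a Hilbert space, let $F$ satisfy* (A1)-(A4)*, let $A_1,A_2,A_3$ be inverse-strongly monotone, let $S_i:C\to C$ be nonexpansive and let $f:C\to C$ be a contraction. Suppose that*
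$$\Omega=\bigcap_{i=1}^\infty \mathrm{Fix}(S_i)\cap VI(C,A_1)\cap VI(C,A_2)\cap EP(F,A_3)\ne\emptyset.$$
*Let $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_ny_n$, where $y_n$ results from $x_n$ by three forward-backward steps and $W_n$ is the $W$-mapping of $S_1,\dots,S_n$. Under the control conditions of* [20, Theorem 2.1]*, $\{x_n\}$ converges strongly to the point $z=P_\Omega f(z)$.*

They concluded by asking for a version in Banach spaces. The difficulty is that the set $\{z:\|Sx-z\|\le\|x-z\|\}$, a half-space in a Hilbert space, need no longer be convex. Two common responses change the problem. One replaces nonexpansive mappings by relatively nonexpansive mappings or their variants [23, 24]. The other replaces monotone operators by accretive ones and assumes that $C$ is a sunny nonexpansive retract of $E$ [2]. A third response starts from a result of Matsushita and Takahashi [19].

**Theorem MT.** *Let $E$ be uniformly convex and smooth, let $C$ be bounded, let $S:C\to C$ be nonexpansive and let $t_n\in(0,1)$ tend to $0$. Put $x_0=u\in C$ and*
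$$\begin{cases}C_n=\overline{\mathrm{co}}\{z\in C:\|z-Sz\|\le t_n\|x_n-Sx_n\|\},\\ D_n=\{z\in C:\langle x_n-z,J(u-x_n)\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap D_n}u.\end{cases}$$
*Then $\{x_n\}$ converges strongly to $P_{\mathrm{Fix}(S)}u$.*

Kamraksa and Wangkeeree [15] carried this construction over to generalized equilibrium problems and countable families of mappings. However, forming even one set $C_n$ requires knowledge of $S$ throughout $C$.

Behind these attempts lies the question of what fixed point sets look like outside Hilbert spaces. Bruck [6] showed that, in the present setting, they are nonexpansive retracts. He also showed [7] that, in dimension at least three, a bounded smooth convex body is a nonexpansive retract of the space only in a Hilbert space. In finite dimensions, the structure and scarcity of fixed point sets were studied by Gruber [14], and Bosznay and Garay [5] showed that most norms admit only trivial linear projections of norm one. These are the closest precursors of our results. A different rigidity, concerning compact perturbations of the identity, appears in [26].

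In this paper, we introduce a property (R) and show that a residual set of equivalent norms on any separable uniformly convex space has it (Theorem 2.1). For separable spaces with (R), and $C$ not contained in a plane, we prove the following.

(I) The nonempty fixed point sets of nonexpansive self-mappings of $C$ are exactly $C$ and the nonempty closed convex subsets of $C$ that lie in a line. Every such mapping with at least two fixed points, except the identity, is semicompact (Theorem 2.6).

(II) The problem of Theorem QCK, with norm-nonexpansive mappings and inverse-strongly monotone operators into $E^*$, is solved by a strongly convergent algorithm that uses finitely many evaluations per step (Theorem 2.8). No Opial condition is needed.

(III) Mann iterates, and unrestricted products of finitely many averaged mappings, converge strongly if there are at least two (common) fixed points (Corollary 2.10). Both assertions are false in $\ell_2$ [12, 17], but become true after an explicit, arbitrarily small change of its norm (Example 2.2).

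In dimension at least three, Hilbert spaces and $L_p$ spaces with their usual norms do not have (R). Thus (II) complements Theorem QCK and does not contain it. Our algorithm has a constant anchor in place of $f$, and uses tolerances that are independent of the mappings but are not explicit.

The new property and the known results that we need are as follows.

**Definition 1.1.** For $\varphi\in E^*\setminus\{0\}$ and $m\in\mathbb N$, let $\mathcal T(\varphi,m)$ be the set of triples $(f,g,h)\in E^3$ with
$$\varphi(f)=\varphi(h)=1,\quad\varphi(g)=0,\quad\|f\|,\|g\|,\|h\|\le m,\quad\|g\|\ge1/m.$$
We call $\varphi$ *rigid* if for each $m$ there is $\kappa>0$ such that every triple in $\mathcal T(\varphi,m)$ satisfies
$$\|g+sf+th\|\le\|g+sf\|-\kappa\quad\text{for some }s,t\in[-1,1].\tag{1.1}$$
The space has *property* (R) if the rigid functionals are norm dense in $E^*$.

Since $m$ is arbitrary, the bounds defining $\mathcal T(\varphi,m)$ may be measured in any equivalent norm. Nonzero multiples of rigid functionals are rigid.

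**Lemma 1.2** ([21], [22]). *Let $S:C\to C$ be nonexpansive with a fixed point. Then $\mathrm{Fix}(S)$ is closed and convex, and there is a nonexpansive retraction $Q$ of $C$ onto $\mathrm{Fix}(S)$, called the sunny retraction, such that*
$$\langle x-Qx,J(p-Qx)\rangle\le0,\quad\forall x\in C,\ p\in \mathrm{Fix}(S).\tag{1.2}$$
*If $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, then for $y,v_1\in C$ the sequence $v_{n+1}=\alpha_ny+(1-\alpha_n)Sv_n$ converges strongly to $Qy$.*

**Lemma 1.3** ([6]). *If the nonexpansive mappings $S_i:C\to C$ have a common fixed point, then $T=\sum_{i=1}^\infty2^{-i}S_i$ is nonexpansive and $\mathrm{Fix}(T)=\bigcap_i\mathrm{Fix}(S_i)$.*

**Lemma 1.4** ([13]). *Let $S:C\to C$ be nonexpansive with a fixed point. If $x_{n+1}=(1-t_n)x_n+t_nSx_n$, where $t_n\in[0,1]$ and $\sum t_n(1-t_n)=\infty$, then $\|x_n-Sx_n\|\to0$.*

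**Lemma 1.5** ([4], [23]). *Let $F$ satisfy* (A1)-(A4) *and let $A$ be inverse-strongly monotone. Then $EP(F,A)$ is closed and convex. For $y\in C$ and $r>0$ there is $u\in C$ such that*
$$F(u,v)+\langle v-u,Ay+r^{-1}J(u-y)\rangle\ge0,\quad\forall v\in C.$$

The second assertion is the usual resolvent lemma, applied on $C-y$ at the point $J^{-1}(-rAy)$.

**Lemma 1.6** ([25]). *Let $a_n,b_n,c_n\ge0$ and $\alpha_n\in[0,1]$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n+c_n$. If $\sum\alpha_n=\infty$, $b_n\to0$ and $\sum c_n<\infty$, then $a_n\to0$.*

**Lemma 1.7** ([3], [9], [10]).

(1) *A Lipschitz mapping from an open subset of $\mathbb R^d$ into a reflexive space is differentiable almost everywhere. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree.*

(2) *A Lipschitz mapping from a triangle into $\mathbb R^2$ whose Jacobian vanishes almost everywhere has an image of measure zero.*

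(3) (Piola identity) *If $G$ is a Lipschitz mapping from an open subset of $\mathbb R^3$ into $\mathbb R^3$, then each row of the cofactor matrix $\operatorname{cof}G'$ has zero divergence in the sense of distributions.*

Part (3) follows from the smooth case by mollification.

**Lemma 1.8** ([11], [8]). *Let $E$ be uniformly convex, not necessarily smooth. The set $\mathcal N$ of equivalent norms on $E$, with the metric $\sup_{\|x\|\le1}|N(x)-N'(x)|$, is a Baire space. The norms that are both uniformly convex and uniformly smooth are residual in $\mathcal N$.*

## 2 Main results

**Theorem 2.1.** *Let $E$ be a separable uniformly convex Banach space, not necessarily smooth. There is a residual set of norms in $\mathcal N$ that are uniformly convex and uniformly smooth, have property* (R) *and, if $\dim E=\infty$, fail the Opial condition.*

**Proof.** Fix $\varphi\ne0$ and $m$, and define $\mathcal T(\varphi,m)$ with the original norm. Let $\mathcal G(\varphi,m)$ be the set of norms for which (1.1) holds on $\mathcal T(\varphi,m)$ with some uniform $\kappa>0$. This set is open, because the vectors in (1.1) range over a bounded set.

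To see that it is dense, put $v=f-h$ and, for a seminorm $N$ and $0<s\le1$,
$$D_N(s)=N(g+sf)+N(g-sf)-N(g+sv)-N(g-sv).$$
If $D_N(s)\ge2\kappa$, then (1.1) holds for $N$ with one of the pairs $(s,-s)$ and $(-s,s)$. By convexity,
$$D_N(s)\ge-\big[N(g+sv)+N(g-sv)-2N(g)\big].\tag{2.1}$$
Let $N_0\in\mathcal N$ be uniformly smooth, let $\eta>0$ and put $N=N_0+\eta|\varphi|$. Since $\varphi(g)=\varphi(v)=0$, we obtain from (2.1) that
$$D_N(s)=2\eta s+D_{N_0}(s)\ge2\eta s-o(s)\quad(s\downarrow0),$$
uniformly on $\mathcal T(\varphi,m)$. Hence $N\in\mathcal G(\varphi,m)$. As $\eta$ is arbitrary, density follows from Lemma 1.8.

The space $E^*$ is separable. Intersecting the sets $\mathcal G(\varphi,m)$ over all $m$ and a countable dense set of functionals, we see that (R) holds on a residual set.

Now let $\dim E=\infty$. Take a normalized basic sequence $\{e_n\}_{n\ge0}$ with bounded biorthogonal functionals $e_n^*\in E^*$. It is weakly null by reflexivity. For a fixed free ultrafilter $\mathcal U$, put $\psi_N(t)=\lim_{\mathcal U}N(e_n+te_0)$. The norms with $\inf\psi_N<\psi_N(0)$ form an open set, and each fails the Opial condition along a subsequence of $\{e_n\}$.

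If $N_0$ is uniformly smooth, the convex function $\psi_{N_0}$ is differentiable at $0$. For
$$N(x)=N_0(x)+\eta\sup_{k\ge1}|e_0^*(x)+e_k^*(x)|,$$
we have $\psi_N(t)=\psi_{N_0}(t)+\eta(1+t)$ when $|t|\le1/2$. Thus $\psi_N'(0)\ne0$ for all but at most one $\eta$, and this open set is dense too. Lemma 1.8 finishes the proof. □

**Example 2.2.** Let $|\cdot|$ and $(\cdot,\cdot)$ be the norm and inner product of $\ell_2$. Let $\{e_k\}$ list each element of a countable dense subset of the unit sphere infinitely often. Put $\eta_k=2^{-k^2}$, $\sigma_k=2^{-k^3}$ and, for any $\theta>0$,
$$\|x\|=|x|+\theta\sum_{k=1}^\infty\eta_kN_k(x),\qquad N_k(x)=\big((x,e_k)^2+\sigma_k^2|x|^2\big)^{1/2}.$$
This norm is uniformly convex because it has the equivalent uniformly convex summand $|\cdot|$. For a Hilbert norm $N$, the bracket in (2.1) is at most $\min\{2sN(v),\,s^2N(v)^2/N(g)\}$. Using the second bound for finitely many terms and the first for the tail gives uniform smoothness.

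To check (R), fix $m$ and a listed vector $e$, and let $\varphi=(\cdot,e)$. Take a large $k$ with $e_k=e$ and put $s=6m\sigma_k\le1$. On $\mathcal T(\varphi,m)$, defined with $|\cdot|$, we have $D_{N_k}(s)\ge2s-6m\sigma_k=s$. By the two bounds above,
$$D_{\|\cdot\|}(s)\ge\theta\eta_ks-K\big(s^2/\sigma_{k-1}+\eta_{k+1}s\big),$$
where $K$ depends only on $m$ and $\theta$. The right side is positive for large $k$. Hence $\varphi$ is rigid, and (R) follows.

The next proposition passes from linear geometry to nonlinear mappings. We shall apply it with $w$ the identity, and with $w$ the weak limit operator of an ultrapower.

**Proposition 2.3.** *Let $X$ be a uniformly convex and uniformly smooth Banach space, and let $w$ be a bounded linear operator from $X$ into a Banach space $Y$. Assume that*

($*$) *if $P\subset X$ is a two-dimensional subspace, $h\in X$ and $\langle h,Jy\rangle=0$ for all $y\in P$, then $w(P)=\{0\}$ or $wh=0$.*

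*Let $D\subset X$ be closed and convex, with $w(D)$ not contained in a plane. Let $S:D\to D$ be nonexpansive with three non-collinear fixed points $a,b,c$ such that $wa\ne wb$. Then the sunny retraction $Q$ onto $\mathrm{Fix}(S)$ satisfies $wQx=wx$ for all $x\in D$.*

**Proof.** Let $Z=\{x\in D:wQx=wx\}$, a closed set. Consider a nondegenerate tetrahedron $\Sigma\subset D$ with direction space $V$. By Lemma 1.7, $Q|_\Sigma$ has a derivative $Q'(x):V\to X$ at almost every relative interior point $x$.

At such a point, put $p=Q(x+tv)$ in (1.2), divide by $t>0$ and let $t\downarrow0$. Doing this for $v$ and $-v$ gives
$$\langle x-Qx,J(Q'(x)v)\rangle=0,\quad\forall v\in V.$$
If the range of $Q'(x)$ has dimension at least two, it is a union of two-dimensional subspaces. So ($*$) gives
$$\operatorname{rank}Q'(x)\le1\quad\text{or}\quad wQ'(x)=0,\qquad\text{for almost every }x\in\Sigma\setminus Z.\tag{2.2}$$

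First, we show that *$Z\cap\Sigma$ has positive volume whenever $\Sigma$ has a face $\Delta\subset \mathrm{Fix}(S)$ on which $w$ is not constant.*

Choose $\varphi\in Y^*$ and $\chi\in X^*$ such that $\Lambda=(\varphi w,\chi):X\to\mathbb R^2$ is injective on $\Delta$. Let $x_0$ be the vertex opposite to $\Delta$, and put
$$G_t(p)=\Lambda Q\big((1-t)p+tx_0\big),\quad p\in\Delta.$$
Suppose that $Z\cap\Sigma$ is a null set. By (2.2), $\Lambda Q'$ has rank at most one almost everywhere in $\Sigma$. By Fubini's theorem and Lemma 1.7(2), $G_t(\Delta)$ is a null set for almost every $t\in(0,1)$. But $G_t$ converges uniformly, as $t\downarrow0$, to the injective affine mapping $\Lambda|_\Delta$. By Brouwer's theorem, $G_t(\Delta)$ contains a disc for all small $t$. This contradiction proves the claim.

Next, we find three fixed points with non-collinear images under $w$. Choose $x_0\in D$ with $wx_0$ outside the affine hull of $wa,wb,wc$, and let $\Sigma=\mathrm{co}\{a,b,c,x_0\}$. Since $\mathrm{Fix}(S)$ is convex, the claim applies. As $w$ has rank at least two on $V$, the preimage of any line is a null set in $\Sigma$. Therefore $Z\cap\Sigma$ contains three points with non-collinear images under $w$. Applying $Q$ does not change these images. We obtain $a',b',c'\in \mathrm{Fix}(S)$ such that $wa',wb',wc'$ span a plane $\Pi$.

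Finally, take any $x_0\in D$ with $wx_0\notin\Pi$, and let $\Sigma=\mathrm{co}\{a',b',c',x_0\}$. Now $w$ is injective on $V$, so there are $\varphi_1,\varphi_2,\varphi_3\in Y^*$ for which $\Lambda=(\varphi_1w,\varphi_2w,\varphi_3w)$ is injective on $\Sigma$. On the interior of $\Lambda(\Sigma)\subset\mathbb R^3$, put
$$G=\Lambda\circ Q\circ(\Lambda|_\Sigma)^{-1},\qquad B=\Lambda(Z\cap\Sigma).$$
The mapping $G$ is the identity on $B$, so $G'=I$ almost everywhere on $B$. By (2.2), $G'$ has rank at most one almost everywhere off $B$, and there all its $2\times2$ minors vanish. Consequently,
$$\operatorname{cof}G'=\mathbf 1_B\,I\quad\text{almost everywhere}.$$
The Piola identity now says that $\nabla\mathbf 1_B=0$ in the sense of distributions. Hence $\mathbf 1_B$ is constant almost everywhere, and by the claim the constant is $1$. Since $Z$ is closed, $\Sigma\subset Z$, and in particular $x_0\in Z$.

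The points $x_0\in D$ with $wx_0\notin\Pi$ are dense in the convex set $D$. Thus $Z=D$. □

**Corollary 2.4.** *For a uniformly convex and uniformly smooth Banach space $E$, the following are equivalent:*

(1) *no three-dimensional subspace of $E$ admits a linear projection of rank two and norm one;*

(2) *on every closed convex set $C\subset E$ not contained in a plane, the identity is the only nonexpansive self-mapping with three non-collinear fixed points.*

**Proof.** A projection as in (1) violates (2). Conversely, assume (1). If $h\ne0$ and $\langle h,Jy\rangle=0$ on a two-dimensional subspace $P$, then $h\notin P$ and $\|y+th\|\ge\|y\|$ for all $y\in P$ and $t\in\mathbb R$. The projection of $P\oplus\mathbb Rh$ onto $P$ would then have norm one. So ($*$) holds with $w=I$, and Proposition 2.3 gives $Q=I$. □

Under (R), a stronger conclusion holds for approximate fixed points, uniformly over all mappings.

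**Theorem 2.5.** *Let $E$ be a separable, uniformly convex and uniformly smooth Banach space with property* (R)*. Let $C\subset E$ be closed, convex and not contained in a plane, and let $\{q_i\}$ be dense in $C$. There are numbers $\tau_n>0$, depending only on $E$, $C$ and $\{q_i\}$, with the following property.*

*Let $S:C\to C$ be nonexpansive and move each of the points $a,b,c\in C$ by at most $\tau_n$. Suppose that $\|c\|\le n$ and that, for some $i,k,l\le n$,*
$$4\max\{\|a-q_i\|,\|b-q_k\|\}+\frac1n\le\min\{\|q_i-q_k\|,\|q_l-Sq_l\|\}.\tag{2.3}$$
*Then $a\neq b$ and $\operatorname{dist}(c,L(a,b))\le1/n$.*

**Proof.** Condition (2.3) forces $a\ne b$. It suffices to find a tolerance for fixed $n,i,k,l$. If there is none, then for each $\nu\in\mathbb N$ there are $S_\nu,a_\nu,b_\nu,c_\nu$ that satisfy the hypotheses with tolerance $1/\nu$, while
$$\operatorname{dist}(c_\nu,L(a_\nu,b_\nu))>1/n.\tag{2.4}$$
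The three sequences of points are bounded.

We use the standard passage to an ultrapower [1]. Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and let $X$ be the space of classes $[x_\nu]$ of bounded sequences in $E$, with norm $\lim_{\mathcal U}\|x_\nu\|$. It is uniformly convex and uniformly smooth, and contains $E$ as the constant sequences. Let $w[x_\nu]$ be the weak limit of $x_\nu$ along $\mathcal U$. Then $w$ is a projection of norm one onto $E$.

The classes of bounded sequences in $C$ form a closed convex set $D$ with $w(D)=C$. The formula $S[x_\nu]=[S_\nu x_\nu]$ defines a nonexpansive self-mapping of $D$ that fixes $a=[a_\nu]$, $b=[b_\nu]$ and $c=[c_\nu]$. With $\rho=\max\{\|a-q_i\|,\|b-q_k\|\}$, condition (2.3) gives
$$4\rho+1/n\le\min\{\|q_i-q_k\|,\|q_l-Sq_l\|\}.\tag{2.5}$$
Thus $\|wa-wb\|\ge\|q_i-q_k\|-2\rho>0$. By (2.4), the points $a,b,c$ are not collinear.

Next, we verify ($*$). Suppose that $\langle h,Jy\rangle=0$ on a two-dimensional subspace $P$, that $wh\ne0$, and that $wf\ne0$ for some $f\in P$. By (R), some rigid $\varphi$ vanishes at neither $wf$ nor $wh$. After scaling $f$ and $h$, we have $\varphi(wf)=\varphi(wh)=1$. Choose $g\in P\setminus\{0\}$ with $\varphi(wg)=0$.

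Correcting representatives by multiples of a fixed vector, with coefficients tending to $0$ along $\mathcal U$, we may assume that $\varphi(f_\nu)=\varphi(h_\nu)=1$ and $\varphi(g_\nu)=0$. For some $m$, we then have $(f_\nu,g_\nu,h_\nu)\in\mathcal T(\varphi,m)$ for $\mathcal U$-almost all $\nu$. Taking limits in (1.1), we find $y=g+sf\in P$ and $t$ with $\|y+th\|\le\|y\|-\kappa$. This contradicts $\langle h,Jy\rangle=0$.

Proposition 2.3 now gives $wQ=w$ on $D$. Put $e=q_l-q_i$ and $e'=Qq_l-Qq_i$. Then $\|e'\|\le\|e\|$ and $we'=e$, so
$$\|e+e'\|\ge\|w(e+e')\|=2\|e\|.$$
Strict convexity of $X$ gives $e'=e$, that is, $q_l-Qq_l=q_i-Qq_i$. Therefore
$$\|q_l-Sq_l\|\le2\|q_l-Qq_l\|=2\|q_i-Qq_i\|\le4\|q_i-a\|\le4\rho,$$
which contradicts (2.5). □

**Theorem 2.6.** *Let $E$ and $C$ be as in Theorem* 2.5*. Let $S:C\to C$ be a nonexpansive mapping, other than the identity, with two distinct fixed points $a,b$. Then $\mathrm{Fix}(S)\subset L(a,b)$ and $S$ is semicompact. More precisely, for all sufficiently large $n$,*
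$$x\in C,\quad\|x\|\le n,\quad\|x-Sx\|\le\tau_n\quad\Longrightarrow\quad\operatorname{dist}(x,L(a,b))\le1/n.\tag{2.6}$$

**Proof.** By density, $Sq_l\ne q_l$ for some $l$. Choose $\sigma>0$ with $7\sigma<\min\{\|a-b\|,\|q_l-Sq_l\|\}$, and choose $q_i$ and $q_k$ within $\sigma$ of $a$ and $b$, respectively. Then (2.3) holds for $n\ge\max\{i,k,l,1/\sigma\}$, and Theorem 2.5 gives (2.6).

It follows that every fixed point lies on $L(a,b)$. It also follows that a bounded sequence with $\|x_\nu-Sx_\nu\|\to0$ satisfies $\operatorname{dist}(x_\nu,L(a,b))\to0$, and so has a convergent subsequence. □

**Remark 2.7.** Conversely, let $\{a+te:t\in K\}\subset C$, where $\|e\|=1$ and $K$ is a nonempty closed interval. This set is the fixed point set of the nonexpansive mapping $x\mapsto a+P_K(\langle x-a,Je\rangle)e$, which completes the description in (I). In particular, if $\dim E\ge3$, every proper nonexpansive retract of $E$ lies in a line, so the retract hypothesis of [2] admits only trivial sets in these spaces.

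Planar sets must be excluded, since every nonempty closed convex subset of a normed plane is a nonexpansive retract [16]. Separability is needed in Theorem 2.1, since every nonseparable reflexive space has norm-one projections onto separable infinite-dimensional subspaces [18].

We now return to the problem of [20]. Theorem 2.5 turns finitely many values of a nonexpansive mapping into a *convex* constraint on its fixed points, namely a thin cylinder. These cylinders replace the half-spaces of the Hilbert space theory.

Fix $\{q_i\}$ and $\{\tau_n\}$ as in Theorem 2.5. For nonexpansive mappings $S_i:C\to C$ with $FP:=\bigcap_i\mathrm{Fix}(S_i)\ne\emptyset$, put
$$T_n=2^{-n}I+\sum_{i=1}^n2^{-i}S_i.$$
For each $i\le n$, iterate $(I+T_n)/2$ from $q_i$, and stop at the first point $a_{n,i}$ that $T_n$ moves by at most $\tau_n$. By Lemma 1.4, this takes finitely many evaluations. Moreover,
$$\|a_{n,i}-p\|\le\|q_i-p\|,\quad\forall p\in FP.\tag{2.7}$$
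If (2.3) holds with $S=T_n$, $a=a_{n,i}$ and $b=a_{n,k}$ for some $i,k,l\le n$, choose one such triple and put
$$Z_n=\{z\in E:\operatorname{dist}(z,L(a_{n,i},a_{n,k}))\le1/n\}.$$
Otherwise put $Z_n=E$. In either case $Z_n$ is closed and convex, and Theorem 2.5 gives
$$p\in Z_n\quad\text{whenever }p\in FP\text{ and }n\ge\|p\|.\tag{2.8}$$

**Theorem 2.8.** *Let $E$ be a separable, uniformly convex and uniformly smooth Banach space with property* (R)*, and let $C\subset E$ be closed, convex and not contained in a plane. For $1\le j\le M$, let $F_j$ satisfy* (A1)-(A4) *and let $A_j:C\to E^*$ be $\delta_j$-inverse-strongly monotone. Let $S_i:C\to C$, $i\ge1$, be nonexpansive, and assume that*
$$\Omega:=FP\cap\bigcap_{j=1}^MEP(F_j,A_j)\ne\emptyset.$$
*Take $u,x_1\in C$ and, for $n\ge1$, define*
$$\begin{cases}
C_{n,m}=\{z\in C:\|z-u\|\le m\}\cap\bigcap_{k<n}H_k\cap\bigcap_{m+\|u\|\le k<n}Z_k,\\[2pt]
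m_n=\min\{m\in\mathbb N:C_{n,m}\ne\emptyset\},\qquad y_n=P_{C_{n,m_n}}u,\\[2pt]
u_{n,j}\in C,\quad F_j(u_{n,j},v)+\langle v-u_{n,j},A_jy_n+r_{n,j}^{-1}J(u_{n,j}-y_n)\rangle\ge0,\quad\forall v\in C,\\[2pt]
H_n=\big\{z:\langle y_n-z,J(y_n-u_{n,j})\rangle\ge\big(1-\frac{r_{n,j}}{4\delta_j}\big)\|y_n-u_{n,j}\|^2,\ 1\le j\le M\big\},\\[2pt]
x_{n+1}=\alpha_ny_n+(1-\alpha_n)T_nx_n,
\end{cases}$$
*where $T_n$ and $Z_n$ are as above. Suppose that*

(C1) *$0<\inf_nr_{n,j}\le\sup_nr_{n,j}<4\delta_j$ for each $j$;*

(C2) *$\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$.*

*Then the iteration is well defined and $\{x_n\}$ converges strongly to $P_\Omega u$.*

**Proof.** Let $T=\sum2^{-i}S_i$, and let $Q$ be the sunny retraction onto $\mathrm{Fix}(T)=FP$. The set $\Omega$ is closed and convex. Put $z=P_\Omega u$ and $d=\|z-u\|$.

First, we show that the iteration is well defined. Suppose that $y_n$ is defined. The points $u_{n,j}$ exist by Lemma 1.5. Fix $j$ and omit it from the notation. Add the inequality defining $u_n$, with $v=z$, to $F(z,u_n)+\langle u_n-z,Az\rangle\ge0$. By (A2),
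$$\begin{aligned}
\langle z-u_n,J(y_n-u_n)\rangle&\le r_n\langle z-u_n,Ay_n-Az\rangle\\
&\le r_n\big(\|y_n-u_n\|\,\|Ay_n-Az\|-\delta\|Ay_n-Az\|^2\big)\\
&\le\frac{r_n}{4\delta}\|y_n-u_n\|^2.
\end{aligned}$$
This says that $z\in H_n$. By induction and (2.8), $z\in C_{n,m}$ for all $n$ and all integers $m\ge\max\{d,1\}$. Hence every step is defined and $\{m_n\}$ is bounded. We also have
$$\|y_n-u\|\le d.\tag{2.9}$$
Indeed, either $m_n\ge d$ and $z\in C_{n,m_n}$, or $\|y_n-u\|\le m_n<d$.

Next, we show that $\{y_n\}$ converges. The sets $C_{n,m}$ decrease in $n$, so $m_n$ is nondecreasing and eventually equal to a constant $m$. From then on, $\|y_n-u\|$ is nondecreasing and bounded. For $k>n$, the midpoint of $y_n$ and $y_k$ lies in $C_{n,m}$, and so its distance from $u$ is at least $\|y_n-u\|$. By uniform convexity, $\{y_n\}$ is a Cauchy sequence. Its limit $y$ satisfies
$$\|y-u\|\le d,\qquad y\in H_n\ \text{for all }n,\qquad y\in Z_n\ \text{for all large }n.\tag{2.10}$$

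Next, we show that $y\in EP(F_j,A_j)$ for each $j$, again omitting the index. Since $y\in H_n$,
$$\Big(1-\frac{r_n}{4\delta}\Big)\|y_n-u_n\|\le\|y_n-y\|.$$
Thus $u_n\to y$ by (C1). By (A2),
$$F(v,u_n)\le\langle v-u_n,Ay_n+r_n^{-1}J(u_n-y_n)\rangle,\quad\forall v\in C.$$
As $A$ is Lipschitz, (A4) gives $F(v,y)\le\langle v-y,Ay\rangle$ for all $v\in C$. For $v_t=y+t(v-y)$ with $0<t\le1$, it follows that
$$0=F(v_t,v_t)\le tF(v_t,v)+(1-t)F(v_t,y)\le tF(v_t,v)+t(1-t)\langle v-y,Ay\rangle.$$
Dividing by $t$ and using (A3), we obtain $y\in EP(F,A)$.

Next, we prove that $Qy=z$. This is clear if $FP=\{z\}$. If $FP=C$, then $y\in\Omega$, and (2.10) gives $Qy=y=z$.

In the remaining case, there are $p\in FP\setminus\{z\}$ and $l$ with $Tq_l\ne q_l$. Choose $\sigma>0$ with $11\sigma<\min\{\|p-z\|,\|q_l-Tq_l\|\}$, and choose $q_i$ and $q_k$ within $\sigma$ of $p$ and $z$, respectively. By (2.7),
$$\max\{\|a_{n,i}-q_i\|,\|a_{n,k}-q_k\|\}\le2\sigma.$$
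Also $\|q_i-q_k\|>9\sigma$. Since
$$\|T_nv-Tv\|\le2^{1-n}\|v-z\|,\quad\forall v\in C,\tag{2.11}$$
we have $\|q_l-T_nq_l\|>9\sigma$ for large $n$. So the test (2.3) succeeds for all large $n$, and $Z_n$ is then the closed $1/n$-neighbourhood of a line.

Any point that belongs to $Z_n$ for all large $n$ is therefore collinear with the distinct points $p$ and $z$, which also do so. By (2.8) and (2.10), both $y$ and $Qy$ lie on $L(p,z)$. Write $y-Qy=se$ and $z-Qy=te$ with a unit vector $e$. Inequality (1.2) gives $st\le0$, so $Qy$ lies on the segment $[y,z]$. By convexity, $Qy\in EP(F_j,A_j)$ for every $j$, and $\|Qy-u\|\le d$. Since $Qy\in FP$, we conclude that $Qy=z$.

Finally, let $v_1=x_1$ and $v_{n+1}=\alpha_ny+(1-\alpha_n)Tv_n$. By Lemma 1.2, $v_n\to Qy=z$. By (2.11),
$$\|x_{n+1}-v_{n+1}\|\le(1-\alpha_n)\|x_n-v_n\|+\alpha_n\|y_n-y\|+2^{1-n}\|v_n-z\|.$$
Lemma 1.6 gives $\|x_n-v_n\|\to0$. Hence $x_n\to z$. □

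**Remark 2.9.** With $M=3$ and $F_1=F_2=0$, the set $\Omega$ is that of Theorem QCK. By Theorem 2.1, Theorem 2.8 applies to norms arbitrarily close to any given separable uniformly convex norm, including norms without the Opial condition. The treatment of the sets $H_n$ is the familiar hybrid projection argument (compare [23]); the new ingredient is the use of $Z_n$.

As a first application of Theorem 2.6, we show that no anchor or viscosity term is needed for strong convergence when the fixed point is not unique.

**Corollary 2.10.** *Let $E$ and $C$ be as in Theorem* 2.5*, and let $x_1\in C$.*

(1) *Let $S:C\to C$ be nonexpansive with at least two fixed points. If $t_n\in[0,1]$ and $\sum t_n(1-t_n)=\infty$, then $x_{n+1}=(1-t_n)x_n+t_nSx_n$ converges strongly to a fixed point of $S$.*

(2) *Let $S_1,\dots,S_M:C\to C$ be nonexpansive with at least two common fixed points, and let $t_1,\dots,t_M\in(0,1)$. If $i(n)\in\{1,\dots,M\}$ takes each value infinitely often, then $x_{n+1}=(1-t_{i(n)})x_n+t_{i(n)}S_{i(n)}x_n$ converges strongly to a common fixed point.*

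**Proof.** We may assume that some mapping involved is not the identity. For each (common) fixed point $p$, the distance $\|x_n-p\|$ is nonincreasing. It therefore suffices to find a strong cluster point that is a (common) fixed point. In (1), Lemma 1.4 and Theorem 2.6 provide one.

In (2), convergence of $\|x_n-p\|$ and uniform convexity give $\|x_n-S_{i(n)}x_n\|\to0$. Applying Theorem 2.6 to a mapping other than the identity, we find a subsequence $x_{n_k}\to x$. Suppose that $x$ is not a common fixed point, and let $l_k\ge n_k$ be the first index with $S_{i(l_k)}x\ne x$. Then $\|x_{l_k}-x\|\le\|x_{n_k}-x\|\to0$. Along a subsequence, $i(l_k)$ equals a fixed $i$, and $\|x_{l_k}-S_ix_{l_k}\|\to0$ gives $S_ix=x$. This is a contradiction. □

**Remark 2.11.** In $\ell_2$, assertion (1) fails by the example of Genel and Lindenstrauss [12], and assertion (2) fails for three orthogonal projections [17]. Taking the product with the identity of $\mathbb R$ makes the fixed points in these examples non-unique.

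The rigidity extends beyond nonexpansive mappings. A mapping $U:C\to C$ is a pseudo-contraction if
$$\|x-y\|\le\|x-y+\lambda((I-U)x-(I-U)y)\|,\quad\forall x,y\in C,\ \lambda>0.$$
Strict pseudo-contractions are Lipschitz mappings of this kind.

**Corollary 2.12.** *Let $E$ and $C$ be as in Theorem* 2.5*. A Lipschitz pseudo-contraction $U:C\to C$ that is not the identity and has at least two fixed points is semicompact, and its fixed points are collinear.*

**Proof.** For small $\lambda>0$ and each $x\in C$, the contraction $y\mapsto(x+\lambda Uy)/(1+\lambda)$ has a unique fixed point $Sx\in C$. Then $\mathrm{Fix}(S)=\mathrm{Fix}(U)$. The defining inequality shows that $S$ is nonexpansive and that $\|x-Sx\|\le\lambda\|x-Ux\|$. Theorem 2.6, applied to $S$, gives both assertions. □

## 3 Conclusion

For a typical equivalent norm on a separable uniformly convex space, and a closed convex domain not contained in a plane, the common element problem of [20] has a strongly convergent algorithm that uses finitely many evaluations per step. The reason is geometric: for these norms, a nonexpansive self-mapping is the identity, or has at most one fixed point, or is semicompact with an interval of fixed points.

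Two questions are left open. The first is to find explicit tolerances $\tau_n$, for instance for the norm of Example 2.2. The second is whether, for a typical norm, Mann iterates also converge strongly when the fixed point is unique.
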